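# STOCHASTIC APPROXIMATION WITH VANISHING TRANSITION PROBABILITIES: LARGE DEVIATIONS LOWER BOUNDS AND EXACT ESCAPE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove the lower bound matching the large deviations upper bound of Dupuis and Kushner, for state-dependent noise whose transition density can vanish. The algorithm is unprojected, with bounded Lipschitz increments and regularly decreasing gains. The noise takes values in a compact space. Its density, relative to a uniformly recurrent chain, is Hölder continuous in the iterate and has a locally integrable negative power. For a uniformly distributed initial condition this gives the full large deviation principle, with no condition on the shape of the zero set and no controllability. Under a stability condition and $\sum\exp(-\delta/a_n)<\infty$ for all $\delta>0$, it gives the exact exponent of escape from balls of all but countably many radii.

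For finite irreducible reference noise the principle holds from almost every fixed initial point, if the gains decay polynomially, or if the above sums converge and the zero set is piecewise regular. For analytic data and smooth nonresonant gains it holds from every interior point where the probabilities are positive and a bracket condition holds. Counterexamples show the roles of the main hypotheses.

Key Words: Stochastic approximation, large deviations, state-dependent noise, vanishing rates, escape probabilities

AMS # 60F10, 62L20, 60J05

## 1. INTRODUCTION

We study the stochastic approximation algorithm

$$X_{n+1}=X_n+a_nb(X_n,e_n),\qquad e_n=(\xi_{n-1},\xi_n),\qquad X_n\in G\subset\mathbb R^r, \tag{1.1}$$

driven by state-dependent noise with transition law

$$P\{\xi_n\in d\eta\mid X_i,\xi_{i-1},\ i\le n\}=p(X_n,\xi_{n-1},\eta)\,R(\xi_{n-1},d\eta). \tag{1.2}$$

Here $R$ is a fixed reference kernel, and $p$ may vanish. Thus the set of possible transitions changes with the iterate. In adaptive routing, for example, a link receives no traffic when its routing probability is zero. If $p$ is a squared amplitude, as in adaptive quantum measurement, it can vanish on hypersurfaces which cut $G$ into pieces.

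Dupuis and Kushner [1] measured the rate of convergence to a stable point $\theta$ by estimates of the form

$$\limsup_N a_N\log P\{|X_n-\theta|\ge h\text{ for some }n\ge N\ \big|\ |X_N-\theta|\le\delta\}\le -V(h), \tag{1.3}$$

where $V(h)$ is a minimal action. They proposed using $V$ to compare algorithms. For this purpose one needs to know that the bound is attained.

Upper bounds hold very generally [1], [2]. Lower bounds are available when the possible motions depend tamely on the state. See Dupuis [3] for constant gains and [4, Chapter 6] for independent random fields. For decreasing gains and state-dependent noise, the closest result is that of Hult, Lindhe, Nyquist and Wu [5]. They require the ratio of the densities at two values of $x$ to be bounded on compact sets, which excludes zeros that depend on $x$.

Vanishing rates have been studied for jump processes with finitely many jump directions [6]–[9]. There the rates vanish at the boundary of the state space, and the proofs move a given path away from that boundary. This cannot be done for a path which crosses a surface of zeros. Such a path may well have finite action, since the singularity of $\log p$ is integrable. Yet a single step onto the surface can make the crossing impossible.

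We prove three results.

(i) Suppose that $p$ is Hölder continuous in $x$ and that a negative power of $p$ is locally integrable. Under the standing conditions of Section 2, the action of [1] is the true rate function when $X_N$ is uniformly distributed. With stability and the gain condition of [1], the bound (1.3) is exact for all but countably many $h$, both for the average and for the worst initial point (Section 3).

(ii) For finite noise, the same rate function governs almost every fixed initial point. For polynomially decaying gains no further condition on $p$ is needed. If the zero set is piecewise regular and $b$ is $C^1$, it is enough that $\sum\exp(-\delta/a_n)<\infty$ for all $\delta>0$ (Section 4). This is the condition used in [1] for w.p.1 convergence. The lower bound can fail on a whole interval of initial points when $a_n=1/\log n$.

(iii) For finite noise and analytic data, the exceptional initial points disappear from the interior region where the probabilities are positive and a bracket condition holds (Section 5). This is true for $a_n=c(\log n)^{-A}$ with $A>1$, and for $a_n=cn^{-\beta}$ with $0<\beta\le1$, except possibly for countably many $c$ when $1/\beta$ is an integer. An exception does occur for urn schemes.

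The idea behind (i) is to average the logarithm of the likelihood over the initial point. This makes it, asymptotically, a continuous functional of the noise, and Lemma 3.1 shows that the averaging costs nothing in the limit. In (iii), reordering a few steps moves the iterate slightly, because the gains are unequal. We show that some ordering stays far enough from the zeros.

Perturbation of the initial condition is also used in [8]. The use of a Jacobian bound to discard small sets is familiar from the theory of almost everywhere flows [10], and (3.1) below is an inequality of Muckenhoupt $A_1$ type. Our results do not contain those of [5], which allow noncompact noise, or those of [9], which allow some zeros of infinite order and initial points on the boundary. Section 6 gives the counterexamples, including one for the projected algorithm.

## 2. ASSUMPTIONS AND THE ACTION FUNCTIONAL

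**A2.1.** *The noise takes values in a compact metric space $M$. There are $C<\infty$ and integers $1\le l\le m$ such that $R^l(\xi,\cdot)\le C\sum_{j=1}^mR^j(\xi',\cdot)$ for all $\xi,\xi'$.*

Fix a closed set $\mathcal E\subset M\times M$ which carries all transitions of $R$.

**A2.2.** *$G$ is closed and convex, with nonempty interior $G^0$. The function $b$ is bounded and continuous on $G\times\mathcal E$, and locally Lipschitz in $x$ uniformly in $e$. There is $\bar a>0$ such that $x+ab(x,e)\in G$ for all $x\in G$, $e\in\mathcal E$ and $0\le a\le\bar a$.*

**A2.3.** *$p$ is continuous on $G\times\mathcal E$. For each compact $F\subset G$ there is $\gamma>0$ such that $p(\cdot,e)$ is $\gamma$-Hölder on $F$, uniformly in $e$, and*

$$\sup_e\int_Fp(x,e)^{-\gamma}\,dx<\infty .$$

**A2.4.** *$a_n$ is nonincreasing, $a_n\to0$, and $1/a_{n+1}-1/a_n\to\kappa\in[0,\infty)$.*

These four conditions are assumed through Section 5. The next one, which is A2.7 of [1], is used only where stated.

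**A2.5.** *$\sum_n\exp(-\delta/a_n)<\infty$ for every $\delta>0$.*

**Remark.** A2.1 holds for independent noise and for every finite irreducible $R$. It concerns only the reference chain; the chain with $x$ held fixed may be reducible. One may take $G=\mathbb R^r$.

A2.3 holds if all $x$-derivatives of $p$ are jointly continuous near $G\times\mathcal E$ and no zero has infinite order in $x$. Indeed, some directional derivative, of order $k$ say, is then locally bounded away from zero, so that $\{p<\epsilon\}$ locally has volume $O(\epsilon^{1/k})$.

**Example.** The finite model in [1, Section 5.2] has the form (1.1), (1.2), once the index of the increment is included in $\xi_n$. There each increment probability had to be identically zero or bounded below. A2.3 allows any analytic probabilities, provided that the transitions which are not identically zero form an irreducible chain. This includes routing schemes on a simplex with finite buffers, polynomial probabilities and increments directed toward the vertices.

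**The H- and L-functionals.** Let $E^x_\xi$ refer to the noise with $x$ held fixed. Define

$$H(x,\alpha)=\lim_n\frac1n\log\sup_\xi E^x_\xi\exp\sum_{i=1}^n\langle\alpha,b(x,e_i)\rangle,\qquad L(x,\beta)=\sup_\alpha[\langle\alpha,\beta\rangle-H(x,\alpha)].$$

By submultiplicativity, the limit exists and equals the infimum over $n$. Under A2.4 the action functional of [1] is

$$S(T,\phi)=\int_0^Te^{\kappa t}L(\phi(t),\dot\phi(t))\,dt$$

for absolutely continuous $\phi:[0,T]\to G$, and is $\infty$ otherwise. Let $S_x$ equal $S$ if $\phi(0)=x$, and $\infty$ otherwise.

Put $t_n=\sum_{i<n}a_i$. Let $X^N(\cdot)$ be the piecewise linear path with $X^N(t_n-t_N)=X_n$, $n\ge N$. We say that $X^N$ satisfies the *large deviation principle* (LDP) with rate $I$ if, for Borel sets $A\subset C[0,T]$,

$$-\inf_{A^0}I\le\liminf_Na_N\log P\{X^N\in A\}\le\limsup_Na_N\log P\{X^N\in A\}\le-\inf_{\bar A}I .$$

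We use the same terminology for other random elements.

Fix $T$, and let the initial point $x=X_N$ range over a compact set $F\subset G$. All paths then lie in a compact set $F'\subset G$, and $\gamma$ denotes an exponent for $F'$. Sums over $n$ run over $n\ge N$ with $t_n-t_N<T$. By A2.4, $a_N/a_n=\exp(\kappa(t_n-t_N)+o(1))$ in this range, and there are $O(1/a_N)$ terms. Positive constants $C,c$ may change from line to line, and $|A|$ denotes Lebesgue measure.

**Occupation measures.** Let $\mathcal U$ be the compact space of measures $q=q_t(de)\,dt$ on $[0,T]\times\mathcal E$, with each $q_t$ a probability, under weak convergence. Define $q^N_t=\delta_{e_n}$ for $t_n-t_N\le t<t_{n+1}-t_N$. Write $b_\mu(x)=\int b(x,e)\mu(de)$, and let $\phi_{x,q}$ solve

$$\dot\phi=b_{q_t}(\phi),\qquad\phi(0)=x.$$

Gronwall's inequality shows that $\phi_{x,q}$ is continuous in $(x,q)$ and that $\|X^N-\phi_{x,q^N}\|\le Ca_N$. For a fixed noise sequence or a fixed $q$, the maps $x\mapsto X_n$ and $x\mapsto\phi_{x,q}(t)$ are bi-Lipschitz, with uniform constants for large $N$. Hence, for $f\ge0$,

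$$\int_Ff(X_n)\,dx+\int_Ff(\phi_{x,q}(t))\,dx\le C\int_{F'}f(y)\,dy. \tag{2.1}$$

We use the following known result [11, Section 4.1], [12, Sections 6.3 and 6.5]. Under A2.1, the measures $n^{-1}\sum_1^n\delta_{e_i}$ of the $R$-chain satisfy the large deviation bounds with speed $n$, uniformly in the initial state. Their rate $J(\mu)$ is the relative entropy of $\mu$ with respect to $\mu_1\otimes R$ if both marginals of $\mu$ equal $\mu_1$, and is $\infty$ otherwise. It is convex and lower semicontinuous (l.s.c.).

Define

$$I^0(q)=\int_0^Te^{\kappa t}J(q_t)\,dt,\qquad W_x(q)=\int e^{\kappa t}\log\frac1{p(\phi_{x,q}(t),e)}\,q(dt,de),\qquad I_x=I^0+W_x .$$

For $\lambda\ge0$, define $W^\lambda_x$ by replacing $\log(1/p)$ with $\min(\log(1/p),\lambda)$. It is continuous in $(x,q)$ and increases to $W_x$. Put

$$\Xi^N_\lambda=a_N\sum_n\Big(\log\frac1{p(X_n,e_n)}-\lambda\Big)^+ .$$

The likelihood ratio of the true noise with respect to the $R$-chain is

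$$\Lambda^N=\prod_np(X_n,e_n)=\exp\Big\{-\big[W_x^\lambda(q^N)+\Xi^N_\lambda+o(1)\big]/a_N\Big\}. \tag{2.2}$$

For fixed $\lambda$, the $o(1)$ is uniform in $x$ and in the noise. Since $(\log(1/p)-\lambda)^+\le\gamma^{-1}e^{-\gamma\lambda}p^{-\gamma}$, (2.1) gives, for every noise sequence and every $q$,

$$\int_F\Xi^N_\lambda\,dx+\int_F[W_x(q)-W_x^\lambda(q)]\,dx\le Ce^{-\gamma\lambda}. \tag{2.3}$$

The next lemma collects standard facts. Part (iii) is the upper bound of [1] in the present setting.

**Lemma 2.1.** (i) *For the $R$-chain, $q^N$ satisfies the LDP with rate $I^0$, uniformly in $\xi_{N-1}$.*

(ii) *$I_x(q)$ is nonnegative and jointly l.s.c., and $S_x(T,\phi)=\min\{I_x(q):\phi_{x,q}=\phi\}$.*

(iii) *For closed $\mathcal C\subset C[0,T]$,*

$$\limsup_Na_N\log\sup_{x\in F,\ \xi}P\{X^N\in\mathcal C\mid X_N=x,\ \xi_{N-1}=\xi\}\le-\inf\{S(T,\phi):\phi\in\mathcal C,\ \phi(0)\in F\}.$$

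**Proof.** (i) Divide $[0,T]$ into $k$ equal intervals $T_j$. The number of steps in $T_j$ is $(c_j+o(1))/a_N$, where $c_j=\int_{T_j}e^{\kappa t}dt$. By the Markov property, the empirical measures $\mu_j$ of these blocks satisfy the LDP with rate $\sum c_jJ(\mu_j)$. This is the value of $I^0$ at the element of $\mathcal U$ equal to $\mu_j$ on $T_j$. That element is within a nonrandom distance $\epsilon_k+o(1)$ of $q^N$, where $\epsilon_k\to0$.

Since $J$ is convex and l.s.c., so is $I^0$, and the upper bound follows. Averaging $q$ over each $T_j$ multiplies $I^0(q)$ by at most $e^{\kappa T/k}$, by convexity. This gives the lower bound.

(ii) Put $\ell(x,\mu)=J(\mu)-\int\log p(x,e)\mu(de)$. Define $H_\lambda$ like $H$, but with weight $\max(p,e^{-\lambda})$ relative to $R$. Both are infima over $n$, so $H=\inf_\lambda H_\lambda$. Apply Varadhan's lemma to $H_\lambda$ and let $\lambda\to\infty$. By compactness,

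$$H(x,\alpha)=\max_\mu[\langle\alpha,b_\mu(x)\rangle-\ell(x,\mu)].$$

Taking $\alpha=0$ gives $\ell\ge0$. Convex duality gives $L(x,\beta)=\min\{\ell(x,\mu):b_\mu(x)=\beta\}$. A measurable choice of minimizers yields the formula for $S_x$. Finally, $I$ is the increasing limit of the l.s.c. functions $I^0+W^\lambda$.

(iii) Drop $\Xi^N_\lambda\ge0$ from (2.2). By (i) and a finite covering, a closed subset of $F\times\mathcal U$ obeys the upper bound with $I^0+W^\lambda$. Let $\lambda\to\infty$ and use (ii). □

## 3. THE BASIC LOWER BOUND AND THE ESCAPE RATE

The function $I_x(q)$ need not be continuous in $x$. The following lemma shows that it is continuous on average, even over thin sets. Write $\operatorname{av}_Af=|A|^{-1}\int_Af(y)\,dy$.

**Lemma 3.1.** *Let $I_x(q)<\infty$ and $m<\infty$. For small $\rho$, let $A_\rho\subset G$ be a measurable set within distance $C\rho$ of $x$, with $|A_\rho|\ge\rho^m$. Then $\operatorname{av}_{A_\rho}I_y(q)\to I_x(q)$ as $\rho\to0$.*

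**Proof.** Fix $(t,e)$ and put $u(y)=p(\phi_{y,q}(t),e)$. We claim that

$$-C\le\operatorname{av}_{A_\rho}\log(1/u)\le C\,(1+|\log u(x)|), \tag{3.1}$$

with $C$ independent of $t,e,\rho$. The left inequality holds because $p$ is bounded.

By A2.3, $|u(y)-u(x)|\le C_1\rho^\gamma$ on $A_\rho$. If $u(x)\ge2C_1\rho^\gamma$, then $u\ge u(x)/2$ on $A_\rho$, and (3.1) follows. Otherwise $\log(1/\rho)\le\gamma^{-1}\log(2C_1/u(x))$. In that case Jensen's inequality and (2.1) give

$$\operatorname{av}_{A_\rho}\log(1/u)\le\gamma^{-1}\log\operatorname{av}_{A_\rho}u^{-\gamma}\le\gamma^{-1}\log(C\rho^{-m}),$$

and (3.1) follows again.

Since $W_x(q)<\infty$, the right side of (3.1) is $q$-integrable. Where it is finite, the average tends to $\log(1/u(x))$ by continuity. Dominated convergence completes the proof. □

**Theorem 3.1.** *Assume A2.1–A2.4. Let $B\subset G$ be compact and convex with nonempty interior. Let $X_N$ be uniformly distributed on $B$, and fix $\xi_{N-1}=\xi$. Then $X^N$ satisfies the LDP with rate equal to $S(T,\phi)$ if $\phi(0)\in B$, and $\infty$ otherwise.*

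**Proof.** The upper bound is Lemma 2.1(iii). For the lower bound, let $\mathcal O$ be a neighborhood of a path $\phi$ with $x=\phi(0)\in B$ and finite action. Choose $q$ with $\phi_{x,q}=\phi$ and $I_x(q)=S(T,\phi)$. Fix $\epsilon>0$.

By convexity, $A=B\cap\{|y-x|\le\rho\}$ has volume at least $c\rho^r$. Lemma 3.1 allows us to fix a small $\rho$ for which

$$\operatorname{av}_AW_y(q)\le W_x(q)+\epsilon .$$

By (2.3), choose $\lambda$ such that $\operatorname{av}_A\Xi^N_\lambda\le\epsilon$ for every noise sequence. Then choose a neighborhood $U$ of $q$ on which $W^\lambda_y\le W^\lambda_y(q)+\epsilon$ for all $y\in A$. If $\rho$ and $U$ are small enough, then $X_N\in A$ and $q^N\in U$ imply $X^N\in\mathcal O$ for large $N$.

For each noise sequence with $q^N\in U$, (2.2) and Jensen's inequality give

$$\operatorname{av}_A\Lambda^N\ge\exp\operatorname{av}_A\log\Lambda^N\ge\exp\{-[W_x(q)+4\epsilon]/a_N\}.$$

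Under the reference law $P_R$, the noise is independent of $X_N$. Therefore

$$P\{X^N\in\mathcal O\}\ge\frac{|A|}{|B|}\,P_R\{q^N\in U\}\exp\{-[W_x(q)+4\epsilon]/a_N\}.$$

Apply Lemma 2.1(i) and let $\epsilon\to0$. □

Now fix $\theta\in G$ and $0<\delta<h$. Put $B=\{x\in G:|x-\theta|\le\delta\}$ and

$$V(h)=\inf\{S(T,\phi):T>0,\ \phi(0)\in B,\ |\phi(T)-\theta|\ge h\},$$

$$\Pi_N(x,\xi)=P\{|X_n-\theta|\ge h\text{ for some }n\ge N\mid X_N=x,\ \xi_{N-1}=\xi\}.$$

**A3.1.** *Every path on $[0,\infty)$ which has zero action and stays within distance $h$ of $\theta$ converges to $\theta$.*

If each fixed-$x$ chain has a unique invariant law, the paths of zero action are the solutions of the mean ODE. A3.1 then holds whenever the closed ball lies in the domain of attraction of $\theta$.

**Theorem 3.2.** *Assume A2.1–A2.5 and A3.1. If $V$ is right continuous at $h$, then for every $\xi$,*

$$\lim_Na_N\log\operatorname{av}_B\Pi_N(\cdot,\xi)=\lim_Na_N\log\sup_{B\times M}\Pi_N=-V(h).$$

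*Since $V$ is nondecreasing, right continuity fails for at most countably many $h$.*

**Proof.** Apply Theorem 3.1 to the open sets $\{|\phi(T)-\theta|>h\}$, $T>0$. This bounds the lower limit for the average by $-V(h+)$ from below.

The upper bound follows the method of [1, Theorem 3.1]. We may suppose that $V(h)>0$, and we fix $0<v<V(h)$. Let $K=\{x\in G:\delta/2\le|x-\theta|\le h\}$. There is $T_0$ such that the minimal action of paths staying in $K$ on $[0,T_0]$ is positive. Otherwise compactness and lower semicontinuity would give a path of zero action staying in $K$ forever, contrary to A3.1.

Let $\mathcal C$ be the closed set of paths which start in $B$ and either reach distance $h$ by time $T$ or stay in $K$ on $[1,T]$. For large $T$, the infimum of the action over $\mathcal C$ exceeds $v$.

If an escape occurs, let $n$ be the last index before the first escape at which $X_n\in B$. Then $X^n\in\mathcal C$ when $N$ is large. Sum over all possible $n$, and use the Markov property and Lemma 2.1(iii). For $0<\epsilon<v$ and large $N$,

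$$\sup\Pi_N\le\sum_{n\ge N}e^{-v/a_n}\le e^{-(v-\epsilon)/a_N}\sum_ne^{-\epsilon/a_n}.$$

The last sum is finite by A2.5. Let $\epsilon\to0$ and $v\uparrow V(h)$. □

## 4. ALMOST EVERY INITIAL CONDITION

In Sections 4 and 5, $M$ is finite and $R$ is irreducible. We regard $\mathcal E=\{e:R(e)>0\}$ as the edges of a directed graph, and fix a base state $o$. Put

$$\underline p(x)=\min_ep(x,e),\qquad Z=\{x\in G:\underline p(x)=0\}.$$

By A2.3, $|Z|=0$. For very slowly decreasing gains we use one more condition.

**A4.1.** *Each $b(\cdot,e)$ is $C^1$ on $G^0$. Apart from a set $\mathcal N$ of zero $(r-1)$-dimensional Hausdorff measure, $Z\cap G^0$ is covered by countably many open sets, on each of which*

$$\underline p\ge c|g|^k$$

*for some $c,k>0$ and some $C^1$ function $g$ with $\nabla g\ne0$.*

**Remark.** The conditions on $p$ in A2.3 and A4.1 hold for continuous semialgebraic or subanalytic probabilities which vanish on no open set. This follows from stratification, uniformization and the Łojasiewicz inequalities [13]. The analytic case is verified directly in Section 5.

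**Theorem 4.1.** *Assume A2.1–A2.4, with $M$ finite and $R$ irreducible. Suppose that either*

(a) *$\sum a_n^k<\infty$ for some $k$, or*

(b) *A2.5 and A4.1 hold.*

*Then for each $T$, almost every $x\in G$ and every $\xi$, the process with $X_N=x$, $\xi_{N-1}=\xi$ satisfies the LDP with rate $S_x(T,\cdot)$.*

We need three lemmas. Call a probability on $\mathcal E$ *balanced* if its two marginals agree. On the balanced probabilities $J$ is bounded and continuous, and those with strictly positive rational entries are dense. Call $q$ *simple* if $t\mapsto q_t$ is a step function with such values. Let $\mathcal D$ be the countable set of simple $q$ with rational switching times.

**Lemma 4.1.** *For almost every $x$, the equality $\inf_{U\cap\mathcal D}I_x=\inf_UI_x$ holds for all open $U\subset\mathcal U$.*

**Proof.** It suffices to treat one member $U$ of a countable base. We may assume that $U$ contains an element with $I^0<\infty$. Put $f(y)=\inf_{U\cap\mathcal D}I_y$.

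For any $q\in U$ with $I^0(q)<\infty$, choose $q^j\in\mathcal D$ with $q^j_t\to q_t$ for almost every $t$. Then $I^0(q^j)\to I^0(q)$, and $W^\lambda_y(q^j)\to W^\lambda_y(q)$ locally uniformly in $y$. By (2.3), $I_y(q^j)\to I_y(q)$ in $L^1_{\rm loc}(dy)$. Thus $f$ is locally integrable, and $f(y)\le I_y(q)$ for almost every $y$.

Let $x\in G^0$ be a Lebesgue point of $f$. For any $q\in U$ with $I_x(q)<\infty$, average the last inequality over small balls about $x$. Lemma 3.1 gives $f(x)\le I_x(q)$. □

**Lemma 4.2.** *Assume A4.1 and let $q$ be simple. For almost every $x$, the path $\phi_{x,q}$ meets $Z$ only finitely often. It does so only at points of $G^0\setminus\mathcal N$, at times interior to the intervals of constancy of $q$, and transversally to the surfaces $\{g=0\}$.*

**Proof.** The maps $x\mapsto\phi_{x,q}(t)$ are bi-Lipschitz. They preserve null sets and, by invariance of domain, take $G^0$ into $G^0$. So we may consider one interval of constancy, and assume that the path is outside $Z$ at its ends.

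Consider the backward flow of $b_\mu$ as a map of (point, time) into $\mathbb R^r$. It is locally Lipschitz, so the image of $\mathcal N\times[0,T]$ has volume zero. Its restriction to $\{g=0\}\times[0,T]$ is a $C^1$ map between spaces of equal dimension. Its critical points are the tangencies, and its critical values have volume zero by Sard's theorem. For every other initial point, the times spent in $Z$ form a compact set of isolated points. □

Given a simple $q$, choose finitely many disjoint *windows*, each inside an interval of constancy, with total length $\tau\ge0$. Define a law $Q^N$ for the noise as follows.

- Outside the windows, when $q_t=\mu$, use the transition probabilities $\mu(\xi,\eta)/\mu_1(\xi)$.
- Inside a window, take a shortest walk to $o$, and then repeat a closed walk $w$ whose edge frequencies are $\mu$. Such a walk exists by Euler's theorem.

For use in Section 5, we also allow one closed walk of bounded length, determined by the past, to be inserted in each window. In all cases the ergodic theorem gives $q^N\to q$ in $Q^N$-probability.

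**Lemma 4.3.** *Let $X_N=x_N\to x$. Suppose that $Q^N\{\Xi^N_\lambda\le\epsilon\}\to1$ for some $\lambda$. Then, for every neighborhood $U$ of $q$,*

$$\liminf_Na_N\log P\{q^N\in U\}\ge-I_x(q)-\epsilon-C_0\tau,$$

*where $C_0=e^{\kappa T}\max_e\log(1/R(e))$.*

**Proof.** Consider $a_N\log(dQ^N/dP_R)$. The steps outside the windows contribute a quantity which converges in $Q^N$-probability to the integral of $e^{\kappa t}J(q_t)$ over those times. The other steps contribute at most $C_0\tau+o(1)$. By (2.2), with $Q^N$-probability tending to one,

$$q^N\in U\quad\text{and}\quad a_N\log(dQ^N/dP)\le I^0(q)+C_0\tau+W^\lambda_x(q)+\epsilon+o(1).$$

Sum over the noise sequences in this event. □

**Proof of Theorem 4.1.** By Lemmas 2.1 and 4.1, it suffices to treat one $q\in\mathcal D$. We verify the hypothesis of Lemma 4.3, for almost every $x\in F$ with $I_x(q)<\infty$, with arbitrarily small $\epsilon$ and $\tau$. Write $\phi=\phi_{x,q}$.

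Use windows with rational endpoints and no insertions. There are countably many such choices, and for each one $Q^N$ does not depend on $x$. By (2.1) and Markov's inequality,

$$\int_FQ^N\{\min_n\underline p(X_n)<\epsilon_N\}\,dx\le C\epsilon_N^\gamma/a_N .$$

If the right side is summable in $N$, then for almost every $x$,

$$Q^N\{\min_n\underline p(X_n)\ge\epsilon_N\}\to1. \tag{4.1}$$

(a) Use no windows, and take $\epsilon_N=a_N^{(k+1)/\gamma}$. The Poisson equation for a finite irreducible chain writes $\int_0^t(q^N_s(e)-q_s(e))\,ds$ as a martingale of variance $O(a_N)$ plus a remainder. The remainder is $O(a_N)$, by summation by parts and monotonicity of the gains. Doob's and Gronwall's inequalities now give $\|X^N-\phi\|\le a_N^{1/3}$ with probability tending to one.

On this event, $|\underline p(X_n)-\underline p(\phi(t))|\le C_1a_N^{\gamma/3}$ when $t$ belongs to the $n$th step. If $\underline p(\phi(t))\ge2C_1a_N^{\gamma/3}$, then $\underline p(X_n)\ge\underline p(\phi(t))/2$. Otherwise use (4.1). In both cases,

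$$\log(1/\underline p(X_n))\le f(t):=C\,(1+|\log\underline p(\phi(t))|).$$

The function $f$ is integrable, because $q$ is strictly positive and $I_x(q)<\infty$. Hence $\Xi^N_\lambda\le C\int_0^T(f-\lambda)^+dt+o(1)$, which is small for large $\lambda$.

(b) By A2.5, (4.1) holds with $\epsilon_N=\exp(-\delta/a_N)$ for every rational $\delta>0$. Take $x$ for which Lemma 4.2 also holds. Surround the times at which $\phi$ meets $Z$ by windows of small total length $\tau$. Choose $\lambda$ so large that steps outside the windows do not contribute to $\Xi^N_\lambda$ when $X^N$ is close to $\phi$.

Consider a crossing at $y_0$, and choose the sign of $g$ so that $\langle\nabla g,b_\mu\rangle(y_0)>0$. Let $|w|$ be the length of $w$. Any $|w|$ consecutive steps of the periodic walk have frequencies $\mu$. Thus, near $y_0$ and for large $N$,

$$g(X_{n+|w|})-g(X_n)\ge ca_N. \tag{4.2}$$

It follows that, for each integer $j\ge0$, at most $C$ steps in the window satisfy $ja_N\le|g(X_n)|<(j+1)a_N$. The window has at most $C\tau/a_N$ steps. By A4.1, those with $|g(X_n)|\ge a_N$ contribute to $\Xi^N_\lambda$ at most

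$$Ca_N\sum_{1\le j\le C\tau/a_N}\Big(1+\log^+\frac1{ja_N}\Big)\le C\tau\log(1/\tau). \tag{4.3}$$

There are at most $C$ other steps, and by (4.1) each contributes at most $\delta$. The constants do not depend on $\tau$ or $\delta$, so both can be taken arbitrarily small. □

## 5. ANALYTIC DYNAMICS AND PRESCRIBED INITIAL CONDITIONS

**A5.1.** *$M$ is finite and $R$ is irreducible. The functions $b(\cdot,e)$ and $p(\cdot,e)$ are real analytic near $G$, and no $p(\cdot,e)$ vanishes identically on $G$.*

This implies A2.1 and A2.3.

**A5.2.** *The differences $d_n=a_n-a_{n+1}$ are positive, $d_{n+1}/d_n\to1$, and $a_n\log d_n\to0$. For each integer $j\ge1$, the ratio $d_n/a_n^j$ has a limit in $[0,\infty]$.*

At most one of these limits lies in $(0,\infty)$. If there is one, we call it the *resonance constant* $\nu$ of the gains.

**Examples.** The gains $c(\log n)^{-A}$, $A>1$, satisfy A2.4 and A5.2 and have no resonance constant. The gains $cn^{-\beta}$, $0<\beta\le1$, satisfy both conditions, with $d_n\sim\beta c^{-1/\beta}a_n^{1+1/\beta}$. They have a resonance constant only if $1/\beta$ is an integer, and then $\nu=\beta c^{-1/\beta}$.

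**Theorem 5.1.** *Assume A2.2 and A5.1. There is a countable set $\mathcal R\subset(0,\infty)$, independent of the gains, with the following property. Let the gains satisfy A2.4 and A5.2 and have no resonance constant in $\mathcal R$. Let $x\in G^0\setminus Z$, and suppose that the fields $b_\mu$, $\mu$ balanced, together with their iterated Lie brackets, span $\mathbb R^r$ at $x$. Then for every $T$, every $\xi$ and every sequence $x_N\to x$, the process with $X_N=x_N$, $\xi_{N-1}=\xi$ satisfies the LDP with rate $S_x(T,\cdot)$.*

**Remark.** Positivity and the bracket condition are required only at the initial point. The bracket condition holds, in particular, if the asymptotic covariance of the increments at $x$ is nonsingular.

**The zero set.** Put $D=\prod_ep(\cdot,e)$, so that $\underline p\ge cD$ locally. A zero of $D$ of order $k$ in $G^0$ lies on a component $\Sigma$ of an analytic hypersurface $\{g=0,\ \nabla g\ne0\}$, where $g$ is a partial derivative of $D$ of order $k-1$. There are countably many such triples $(\Sigma,g,k)$.

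If some derivative of $D$ of order less than $k$ is not identically zero on $\Sigma$, then the zeros of order $k$ form a null subset of $\Sigma$. We put them into $\mathcal N$. Otherwise we call $\Sigma$ a *wall*. Near a wall, $D/g^k$ is analytic, and it is nonzero at the zeros of order exactly $k$. This proves A4.1.

**Definition of $\mathcal R$.** For a walk $v=(v_0,\dots,v_{i-1})$ and small $\mathbf a\in\mathbb R^i$, let $\Phi_v^{\mathbf a}$ be the composition of the steps (1.1) with these edges and gains. For a wall $\Sigma$ and two walks $v,v'$ of the same length, put

$$\Gamma(y,\mathbf a)=g\big(\Phi_{v'}^{\mathbf a}\circ(\Phi_v^{\mathbf a})^{-1}(y)\big),\qquad y\in\Sigma,$$

using the local inverse near the identity. This function is analytic near $\Sigma\times\{0\}$, and $\Gamma(y,0)=0$. Define analytic functions $\Gamma_j$ and $\Delta$ on $\Sigma$ by

$$\Gamma(y,(a,\dots,a))=\sum_{j\ge1}\Gamma_j(y)a^j,\qquad\Delta(y)=-\sum_{l<i}l\,\langle\nabla g(y),b(y,v'_l)-b(y,v_l)\rangle .$$

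Let $j$ be the first index with $\Gamma_j\not\equiv0$, if there is one. At most one positive number $\nu'$ satisfies $\Gamma_j+\nu'\Delta\equiv0$. Let $\mathcal R$ consist of these numbers, over all $\Sigma,v,v'$.

Now fix gains as in the theorem. For each $\Sigma,v,v'$ for which $j$ exists, add to $\mathcal N$ the zeros of $\Gamma_j$. If the gains have a resonance constant $\nu$, also add the zeros of $\Gamma_j+\nu\Delta$. Since $\nu\notin\mathcal R$, the set $\mathcal N$ is still null, and Lemma 4.2 applies to it.

By A5.2, $a_{n+l}=a_n-ld_n(1+o(1))$ for fixed $l$. The mean value theorem therefore gives, locally uniformly on $\Sigma$,

$$\Gamma(y,(a_n,\dots,a_{n+i-1}))=a_n^j[\Gamma_j(y)+o(1)]+d_n[\Delta(y)+o(1)].$$

The first term is absent if $j$ does not exist. Let $y_0\in\Sigma\setminus\mathcal N$ and $\Delta(y_0)\ne0$. If $d_n/a_n^j$ tends to $0$ or $\infty$, one term dominates. If it tends to $\nu$, the two terms do not cancel. In every case, for $y\in\Sigma$ near $y_0$ and large $n$,

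$$|\Gamma(y,(a_n,\dots,a_{n+i-1}))|\ge cd_n. \tag{5.1}$$

Fix $y_0\in(Z\cap G^0)\setminus\mathcal N$, and a wall through it with $\underline p\ge c|g|^k$ near $y_0$. The sign of $g$ may be chosen freely. For a walk $v$, put $\sigma(v)=\sum_l\langle\nabla g(y_0),b(y_0,v_l)\rangle$. Write $v|_i$ for its first $i$ edges.

**Lemma 5.1.** *Let $w$ be a closed walk at $o$ with $\sigma(w)>0$, and let $K\ge1$. There are $K'\ge2K$, $C<\infty$ and a neighborhood $O$ of $y_0$ such that the following holds for large $n$. If $X_n\in O$, $\xi_{n-1}=o$ and*

$$\zeta:=g(X_n)/a_n\in[-K',-K'+K],$$

*then some closed walk of length at most $C$ has conditional probability at least $d_n^C$ and ends at a point where $g\ge Ka_n$.*

**Proof.** We will use walks of a bounded length which does not depend on $O$. For these, if $O$ is small and $n$ is large,

$$|g(X_{n+i})/a_n-\zeta-\sigma(v|_i)|\le1. \tag{5.2}$$

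Call step $i$ *safe* if $|\zeta+\sigma(v|_i)|\ge2$. At a safe step $|g|\ge a_n\ge d_n$, so the step has probability at least $cd_n^k$.

*Case 1: every closed walk $u$ at $o$ has the same mean $\sigma(u)/|u|=\bar\sigma$.* Then $\bar\sigma>0$. Any walk from $o$ can be closed in at most $|M|$ steps, so it satisfies $\sigma(v)\ge\bar\sigma|v|-C_1$. Take $K'=2K$, and choose $i_0$ with $-K'+\bar\sigma i_0-C_1\ge K+2$.

For $i_0$ steps, follow an edge of largest current probability. Each has probability at least $1/|M|$. Then return to $o$ by a shortest walk. The returning steps are safe, and (5.2) gives the required endpoint.

*Case 2: some closed walk $u$ at $o$ has a mean different from that of $w$.* Replacing both by powers, we may assume that $|u|=|w|$ and $\sigma(u)\ne\sigma(w)$. Since $\sigma(w)>0$, there is $m$ such that at most $m$ of the partial sums of $\sigma$ along $www\cdots$ lie in any interval of length $4$. Consider the $m+1$ walks

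$$v^s=w^s\,u\,w^{m-s}\,w^{m'},\qquad s=0,\dots,m.$$

Choose $K'$ so large that all steps before the final block $w^{m'}$ are safe. Then choose $m'$ so that $-K'+\sigma(v^s)\ge K+1$. By (5.2), all these walks have acceptable endpoints.

In the final block, $\sigma(v^s|_i)$ does not depend on $s$. So the walks have the same unsafe indices, and there are at most $m$ of them. Say that $v^s$ *fails* at an unsafe index $i$ if $|g(X_{n+i})|<d_n^2$ along $v^s$.

Suppose that $v^s$ and $v^{s'}$, $s\ne s'$, fail at the same $i$. There is $y\in\Sigma$ within $Cd_n^2$ of the endpoint of $v^s|_i$. For the pair $v^s|_i$, $v^{s'}|_i$, it follows that

$$|\Gamma(y,(a_n,\dots,a_{n+i-1}))|\le Cd_n^2 .$$

But for this pair,

$$\Delta(y_0)=(s-s')\,|w|\,[\sigma(u)-\sigma(w)]\ne0.$$

This contradicts (5.1) when $O$ is small and $n$ is large. Only finitely many pairs are involved, so one choice of $O$ serves for all of them.

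Thus each unsafe index eliminates at most one of the $m+1$ walks. Some walk never fails, and each of its steps has probability at least $cd_n^{2k}$. □

**Proof of Theorem 5.1.** The upper bound follows from Lemma 2.1, with $F$ shrinking to $x$. For the lower bound, fix $q$ with $I_x(q)<\infty$, and let $\epsilon>0$.

(i) *Choice of a path.* Take finitely many positive rational balanced probabilities whose linear span contains all balanced ones. Their fields satisfy the bracket condition at $x$. By Krener's theorem [14], some composition $\Psi(s_1,\dots,s_r)$ of $r$ of their flows, applied to $x$, has rank $r$ at arbitrarily small positive times $s_i$.

The Jacobian of $\Psi$ is analytic and not identically zero. Its absolute value is therefore at least $c\rho^{m_0}$ somewhere in $[\rho/3,2\rho/3]^r$, for some $m_0$ and all small $\rho$. Since the second derivatives of $\Psi$ are bounded, the inverse function theorem shows that $A_\rho=\Psi([0,\rho]^r)$ contains a ball whose radius is a fixed power of $\rho$. Thus Lemma 3.1 applies to $A_\rho$.

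For small $\rho$, choose $y=\Psi(s)\in A_\rho$ with $I_y(q)\le I_x(q)+\epsilon$. We may take $y$ outside the null set of Lemma 4.1 and those of Lemma 4.2 for all members of $\mathcal D$. Choose $q'\in\mathcal D$ close to $q$ with $I_y(q')\le I_x(q)+2\epsilon$.

Follow the $r$ flows from $x$ to $y$, and then follow $q'$. This defines a simple element on $[0,T+\sum s_i]$. Its first part avoids $Z$, so its action is at most $C\rho+e^{\kappa r\rho}[I_x(q)+2\epsilon]$. Its path is as close as we wish to $\phi_{x,q}$ on $[0,T]$, and it has the crossing properties of Lemma 4.2. It remains to verify the hypothesis of Lemma 4.3 for this element, on the longer interval.

(ii) *The crossings.* Choose windows, $\lambda$ and the signs of $g$ as in the proof of Theorem 4.1(b). At a given crossing, take $K$ such that $g$ varies by at most $(K-1)a_n$ during one period of $w$ beginning at time $n$. Let $K'$ and $O$ be given by Lemma 5.1. Make the window so short that the limiting path stays in $O$.

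With probability tending to one, $X^N$ is close to that path. Then, by (4.2), there is a first period in the window which begins at a time $n$ with $g(X_n)\ge-K'a_n$. The preceding period began below the corresponding threshold, so $g(X_n)\le(-K'+K)a_n$. Insert the walk of Lemma 5.1 at this time, and then resume repeating $w$.

The inserted walk contributes at most $Ca_N\log(1/d_n)$ to $\Xi^N_\lambda$. This tends to zero by A5.2. By the choice of $K$ and (4.2), all other steps in the window have $|g|\ge ca_N$. The count leading to (4.3) applies before and after the insertion. Hence, with probability tending to one,

$$\Xi^N_\lambda\le C\tau\log(1/\tau)+o(1).$$

Apply Lemma 4.3, let $\tau\to0$, and then let $\rho,\epsilon\to0$. □

## 6. APPENDIX. COUNTEREXAMPLES

In these examples $M$ is finite, $R$ is uniform, and the law of the next increment depends only on $X_n$. Unless stated otherwise, $a_n=n^{-1/2}$.

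**Example 1. The negative power in A2.3 cannot be replaced by a logarithm.** On $\mathbb R^2$, give each of the increments $(1,1)$ and $(1,-1)$ the probability

$$\tfrac15\big[\psi(x_1^4-x_2^2)+\exp(-|x|^{-3/2})\big],$$

where $\psi(s)=\exp(-s^{-1/8})$ for $s>0$ and $\psi(s)=0$ otherwise. The remaining increment is $0$. The displayed function is $C^\infty$, vanishes only at the origin, and has a locally integrable logarithm. The path $\phi(t)=(t-1,0)$, $0\le t\le2$, has finite action, since $|x_1|^{-1/2}$ is integrable.

Consider a sample path within $\epsilon$ of $\phi$. Let $z$ be its first iterate with $z_1\ge0$, and put $s=\max(|z_2|,\sqrt{a_N})$. Then $s\le\epsilon$ for large $N$. The next $\lfloor s/(4a_N)\rfloor$ nonzero steps start at points with $0\le x_1\le s/4$ and $|x|\le2s$.

If $s=|z_2|$, all these points lie outside the cusp $|x_2|<x_1^2$. If $s=\sqrt{a_N}$, the cusp has width at most $a_N/8$ there, so at least every second point lies outside it. The noise sequence thus has probability at most $\exp(-c\epsilon^{-1/2}/a_N)$. There are at most $\exp(C/a_N)$ sequences, so

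$$\lim_{\epsilon\to0}\limsup_Na_N\log P\{\|X^N-\phi\|\le\epsilon\}=-\infty, \tag{6.1}$$

whatever the initial distribution.

**Example 2. A2.5 cannot be dropped from Theorem 4.1(b).** On $\mathbb R$, let the increment be $1$ with probability $x^2/(1+x^2)$, and $0$ otherwise. Take $a_n=1/\log n$, any $x<0$, and $T>2|x|$. The path $\phi(t)=x+t/2$ crosses zero with finite action.

Consider the subsequence $N=\lceil e^{k/|x|}\rceil$. Then $x+ka_N=O(1/N)$. Also, $a_N-a_n=O(a_N/N)$ throughout the time interval. So after exactly $k$ nonzero steps the iterate is $O(1/N)$, regardless of when those steps occur. The next nonzero step has probability $O(N^{-2})=O(e^{-2/a_N})$.

Consequently $\Xi^N_\lambda\ge2-o(1)$ on all sample paths near $\phi$. Retaining this term in the proof of Lemma 2.1(iii) shows that, along the subsequence, the exponent for small neighborhoods of $\phi$ is at most $-S_x(T,\phi)-1$. The lower bound fails for every such $x$.

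**Example 3. Exceptional points and resonance occur.** Let $G=[0,1]$, $a_n=1/(n+1)$ and $b=\xi_n-X_n$. Let $\xi_n=1$ with probability $(2X_n-1)^2/2$, and $\xi_n=0$ otherwise. Then $Y_n=n(2X_n-1)$ moves by $\pm1$ and cannot move up from zero.

For rational $x\in(0,1/2)$, the initial value $Y_N$ is an integer for infinitely many $N$. For these $N$ the iterates never exceed $1/2$. Yet the solution of $\dot\phi=1-\phi$ crosses $1/2$ with finite action. Thus the null set in Theorem 4.1 can be dense in an interval. All hypotheses of Theorem 5.1 other than nonresonance hold, and $d_n/a_n^2\to1$. Hence $1\in\mathcal R$ for this model.

**Example 4. Projection.** Let the increments be $+1$ with probability $x/2$ and $-1$ otherwise, and project each iterate onto $[0,1]$. Let $\phi$ descend to $0$ at unit speed, rest there for one unit of time, and then rise to $1/2$ at unit speed. The constrained functional of [1, Section 5.3] gives $\phi$ finite action, since resting at $0$ costs nothing.

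But $0$ is absorbing. A sample path within $\epsilon$ of $\phi$ must avoid it, and so must make at least $1/(3a_N)$ upward steps during the rest when $\epsilon$ is small. Each has probability at most $\epsilon$, and (6.1) follows. Thus Theorem 3.1 does not extend to projected algorithms with that functional.
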